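# Faster or Slower to Select Preferences Greedily by Alignment Potential in Tabular DPO?

Claude

*Autonomous unpublished manuscript*

## Abstract

The alignment potential $M_{AP}$ scores a preference pair by its absolute explicit reward margin minus its absolute implicit reward margin. Its theoretical support is a twofold speed-up over uniform sampling in tabular DPO, which was proved for a different, two-sided metric. We show that this guarantee cannot be extended to $M_{AP}$, and we determine what replaces it. We work in the same tabular model, with exact preference probabilities, training from the reference policy, and learning rates at most the line-search rate.

At the line-search rate, with at least three responses, greedy selection by $M_{AP}$ fails to reach the optimum for almost every reward. Its worst-case limiting relative error tends to exactly $1/\sqrt3$ as the number of responses grows. For $m\ge2$ prompts, $n\ge48$ responses and small relative error $\varepsilon$, the best warm-up-then-decay schedule needs $\Theta\big(mn^2\log(1+\frac1{n\varepsilon})\big)$ steps in the worst case, even when tuned to the reward. For $\varepsilon\ge1/n$ this is $\Theta(mn/\varepsilon)$, whereas uniform sampling needs $O(mn\log\frac1\varepsilon)$. We also prove a tight bound for non-increasing schedules and a lower bound for every reward-independent schedule.

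## 1 Introduction

Direct preference optimization (DPO) (Rafailov et al., 2023) aligns a language model on pairs of responses, so the choice of pairs matters. Huang et al. (2025) proposed to rank pairs by their *alignment potential*,

$$M_{AP}(x,y_w,y_l)=|r(x,y_w)-r(x,y_l)|-|\hat r_\theta(x,y_w)-\hat r_\theta(x,y_l)|,$$

where $r$ is the explicit reward and $\hat r_\theta$ is the policy's implicit reward. They derive it from a metric $M_1$, the absolute difference between the two signed margins. Dropping the absolute value gives $M_+$, and taking the absolute value of each margin then gives $M_{AP}$.

Their Theorem 3.1 shows that greedy selection halves the number of iterations of tabular DPO. That theorem concerns $M_1$, while their experiments use $M_{AP}$. This leaves a question:

*How much of the speed-up survives when pairs are selected by the alignment potential itself?*

A small example shows the difficulty. Take one prompt with rewards $(1,0,0)$, and use the learning rate of their theorem. Two greedy steps produce implicit rewards $(\frac34,-\frac12,-\frac14)$. No pair now has positive potential, and training stalls at relative error $1/4$. One margin has become too large, and the metric never selects a pair in order to reduce its margin.

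Smaller learning rates limit such errors but cost time. We determine this trade-off. Let there be $m$ prompts and $n$ responses, and put

$$N=mn,\qquad \Psi(\varepsilon)=n\ln\Big(1+\frac1{n\varepsilon}\Big).$$

Thus $\Psi(\varepsilon)=\Theta(1/\varepsilon)$ for $\varepsilon\ge1/n$, and $\Psi(\varepsilon)=\Theta(n\log\frac1\varepsilon)$ for $\varepsilon\le n^{-2}$. In the model of §2, with $m\ge2$, $n\ge48$ and $\varepsilon\le1/8000$, the results are as follows.

| Sampler | Learning rate | Worst-case steps to relative error $\varepsilon$ |
|---|---|---|
| Uniform or $M_1$ | line search | $O(N\log\frac1\varepsilon)$ (Huang et al., 2025) |
| $M_{AP}$ or $M_+$ | line search | never reached (Theorem 3.1) |
| $M_{AP}$ or $M_+$ | best non-increasing | $\Theta(N\min\{n,\varepsilon^{-2}\}\log\frac1\varepsilon)$ (Theorem 4.1) |
| $M_{AP}$ or $M_+$ | best warm-up-then-decay | $\Theta(N\Psi(\varepsilon))$ (Theorem 4.2) |
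| $M_{AP}$ or $M_+$ | any reward-independent | $\Omega(N\Psi(\varepsilon^{2/3}))$ (Theorem 4.3) |

For large response spaces, passing from $M_1$ to $M_{AP}$ therefore changes the worst-case dependence on $1/\varepsilon$ from logarithmic to polynomial.

## 2 Preliminaries

**Contextual bandit setting.** We use the model of Huang et al. (2025, §3.3). The reward is $r:\mathcal X\times\mathcal Y\to[0,1]$, with $|\mathcal X|=m$ and $|\mathcal Y|=n\ge2$. The policy is a tabular softmax and the reference policy is uniform. Hence $\hat r_\theta=\beta\theta$, up to a constant for each prompt. Training starts at $\theta^0=0$.

Within a prompt we omit $x$. Let $\mu$ be the prompt's mean reward, and define the *residual* $e_y=r_y-\beta\theta_y$. The policy is optimal exactly when the residuals are constant within each prompt.

**Optimization method.** A step applies the symmetrized DPO gradient of one pair $(w,l)$, with its exact Bradley–Terry probability and learning rate $\eta_t$. With $\sigma$ the logistic function, it adds

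$$\tfrac{\eta_t\beta}2\big[\sigma(r_w-r_l)-\sigma(\beta\theta_w-\beta\theta_l)\big]$$

to $\theta_w$ and subtracts the same amount from $\theta_l$. Put $g_t=e_w-e_l$. As Huang et al. observe, the mean value theorem turns this step into

$$e_w\leftarrow e_w-\alpha_tg_t,\qquad e_l\leftarrow e_l+\alpha_tg_t,\qquad \alpha_t=\tfrac12\eta_t\beta^2\sigma'(\lambda_t),$$

where $\lambda_t$ lies between the two signed margins. We call $\alpha_t$ the *step fraction*. Their optimal, or line-search, learning rate is $\alpha_t=1/2$.

The mean residual stays equal to $\mu$. Their error $\mathrm{Dist}$ is the root mean square of $M_1$ over all pairs, and it satisfies

$$E_t:=\sum_{x,y}\big(e^t_{x,y}-\mu_x\big)^2=\frac N2\,\mathrm{Dist}(\theta^t,\theta^*)^2,\qquad E_{t+1}=E_t-2\alpha_t(1-\alpha_t)g_t^2. \tag{1}$$

We assume $E_0>0$, and note that $E_0\le N/4$. Let $T(\varepsilon)$ be the first $t$ with $E_t\le\varepsilon^2E_0$, or $\infty$ if there is none. For $\alpha_t=1/2$, Huang et al. prove $\mathbb E E_t=(1-1/N)^tE_0$ under uniform sampling, and $E_t\le(1-2/N)^tE_0$ under greedy selection by $M_1$.

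**Data quality metrics.** Order a pair so that $r_w\ge r_l$. Its scores are

$$M_1=|e_w-e_l|,\qquad M_+=e_w-e_l,\qquad M_{AP}=r_w-r_l-\beta|\theta_w-\theta_l|.$$

When $r_w=r_l$, we define $M_+$ by the order that gives the smaller value.

Fix $M\in\{M_{AP},M_+\}$. At every step, the *greedy sampler* maximizes $M$ over $\mathcal X\times\mathcal Y^2$. All our results hold for both metrics and for every way of breaking ties.

**Learning-rate schedules.** A *schedule* is a sequence $a_t\in(0,1/2]$. Our results on schedules hold for both of the following ways of applying it.

- *Relative:* $\eta_t$ is $2a_t$ times the line-search rate, so $\alpha_t=a_t$.
- *Plain:* $\eta_t=8a_t/\beta^2$, so $\alpha_t=4\sigma'(\lambda_t)a_t$.

In both cases the residuals stay in $[0,1]$. The greedy sampler has $0\le g_t\le1$ (§3.1), so $|\lambda_t|\le1$. Since $4\sigma'(1)>3/4$,

$$\tfrac34a_t\le\alpha_t\le a_t. \tag{2}$$

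## 3 The Error Floor of the Alignment Potential

§3.1 identifies the errors that cannot be undone, and §3.2 determines their worst-case size.

### 3.1 Irreversible Updates

Both metrics have the following property:

$$r_w\ge r_l\quad\Longrightarrow\quad M\le e_w-e_l,\ \text{ with equality if }\theta_w\ge\theta_l. \tag{3}$$

A pair $(y,y)$ has score zero, so the selected pair has $g_t\ge M\ge0$. If its rewards are equal, applying (3) in both orders gives $g_t=0$.

Every step that changes the policy therefore moves residual from a response of strictly higher reward to one of strictly lower reward. In particular, **the residual of a lowest-reward response never decreases, and that of a highest-reward response never increases.** Once either passes $\mu$, its error is permanent.

### 3.2 Theoretical Analysis

**Theorem 3.1.** *Run the greedy sampler with a constant step fraction $\alpha_t=\alpha\in(0,1/2]$.*

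*(a) $E_t\to0$ for every reward if and only if $\alpha\le1/n$. If $\alpha=1/2$ and $n\ge3$, then $\lim_tE_t>0$ for Lebesgue-almost every reward.*

*(b) For every reward,*
$$\lim_{t\to\infty}\frac{E_t}{E_0}\le\frac{\alpha}{2-\alpha}.$$

*(c) If every prompt has rewards $(1,0,\dots,0)$, then for all $t$,*
$$\frac{E_t}{E_0}\ge\frac\alpha{2-\alpha}-\frac1n.$$
*Part (c) holds for every sampler that selects only pairs with $M\ge0$.*

The proof is in Appendix B.2. As $n\to\infty$, the worst-case limiting relative error tends to $\sqrt{\alpha/(2-\alpha)}$. At the line-search rate this is $1/\sqrt3$.

## 4 Optimal Learning-Rate Schedules

We now ask how quickly the greedy sampler can converge under a well-chosen schedule. Throughout, $c>0$ is an absolute constant. The proofs are in Appendix C.

### 4.1 Without Warm-Up

**Theorem 4.1.** *Let $m\ge2$, $n\ge48$ and $0<\varepsilon\le1/400$.*

*(a) The constant schedule $a=\max\{1/n,\varepsilon^2/2\}$ gives $T(\varepsilon)\le\lceil4Na^{-1}\ln\frac1\varepsilon\rceil$ for every reward.*

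*(b) There is a reward on which every non-increasing schedule has*
$$T(\varepsilon)\ge cN\min\{n,\varepsilon^{-2}\}\ln\tfrac1\varepsilon.$$

### 4.2 With Warm-Up

A schedule is *unimodal* if it is first non-decreasing and then non-increasing, where either part may be absent. The warm-up and cosine decay used by Huang et al. has this shape.

Warm-up helps because the permanent error depends on the amount $\alpha_tg_t$ that a step moves. As the gaps shrink, the step fraction can safely grow. The following schedule uses only $m$, $n$ and $\varepsilon$.

> **Algorithm 1: Tangent warm-up.**
> 1. Set $z=1/(n\varepsilon)$, $t_0=\lceil2Nn\ln(1+z^2)\rceil$ and $\phi_t=\arctan z+\varepsilon(t+1-t_0)/(4N)$.
> 2. Let $t_1$ be the first $t\ge t_0-1$ with $\phi_t\ge\arctan(\varepsilon^{-1/2})$.
> 3. Use $a_t=1/n$ for $t<t_0$, then $a_t=\varepsilon\tan\phi_t$ for $t_0\le t\le t_1$, and $a_t=a_{t_1}$ afterwards.

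**Theorem 4.2.** *Let $m\ge2$, $n\ge48$ and $0<\varepsilon\le1/400$.*

*(a) Algorithm 1 gives $T(\varepsilon)\le16N\Psi(\varepsilon)+1$ for every reward.*

*(b) There is a reward on which every unimodal schedule has $T(\varepsilon)\ge cN\Psi(\varepsilon)$.*

The reward in (b) is fixed before the schedule, so tuning cannot avoid the bound. It mixes two kinds of prompts. Prompts with few good responses force some steps to be small, while prompts with symmetric rewards need a large total step size.

### 4.3 With Arbitrary Schedules

Restarts and other non-monotone schedules cannot restore the speed-up either, if they are chosen without knowing the reward.

**Theorem 4.3.** *Let $m\ge2$, $n\ge48$ and $0<\varepsilon\le1/8000$. For every schedule there is a reward with $T(\varepsilon)\ge cN\Psi(\varepsilon^{2/3})$.*

For $\varepsilon\le n^{-2}$ this matches Theorem 4.2(a). In that range, the best reward-independent schedule needs $\Theta(Nn\log\frac1\varepsilon)$ steps in the worst case. This is a factor $\Theta(n)$ more than uniform sampling needs in mean square.

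**Remark.** Some restriction on the learning rate is necessary for these lower bounds. Consider the state-dependent choice $\alpha_t=\min\{e_w-\mu,\mu-e_l\}/g_t$. By Lemma B.2, each step sets at least one more residual to $\mu$, so training ends within $m(n-1)$ steps. This rule uses the mean reward over all responses to the prompt.

## 5 Discussion

**Conclusion.** The acceleration proved for $M_1$ does not extend to $M_+$ or $M_{AP}$. In the tabular model, their one-sided selection creates an error floor whose worst-case size we determined for large $n$. Avoiding the floor has a cost, which we determined up to constants for non-increasing and for unimodal schedules.

**Limitations and future work.** Our model uses exact preference probabilities, rescores after every step, and has the same $\beta$ in the metric and the loss. The language-model experiments of Huang et al. use hard labels, batch selection and a reweighted SimPO margin, so our theorems do not contradict those experiments. The lower bounds of §4 are worst-case bounds and need $m\ge2$ and $n\ge48$. We do not treat learning rates above the line-search rate.

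For arbitrary reward-independent schedules and $\varepsilon\ge1/n$, we leave a gap between $N\varepsilon^{-2/3}$ and $N\varepsilon^{-1}$.

## A Related Work

**Samplers in Preference Learning.** The model, the three metrics and the residual form of the update come from Huang et al. (2025), the closest earlier work. Shi et al. (2024) study how the sampling distribution affects convergence in tabular DPO. Han et al. (2026) give matching statistical bounds for comparison designs fixed before training. Oh et al. (2026) compare uncertainty-based and random selection empirically. We know of no earlier convergence analysis of greedy $M_{AP}$ selection in this model.

**Averaging and Relaxation Methods.** At the line-search rate, uniform sampling is the repeated averaging process (Chatterjee et al., 2019). Selection by $M_1$ is greedy two-coordinate descent (Ramesh et al., 2023).

Selection by $M_+$ is the relaxation method of Agmon (1954) and Motzkin and Schoenberg (1954), applied to the inequalities $\beta(\theta_w-\theta_l)\ge r_w-r_l$ for $r_w>r_l$. That method is known to guarantee only some feasible point, which need not be the nearest one (see Nutini et al., 2016, Appendix J). The possibility of overshoot is thus classical. Our contribution is its sharp size for preference margins and the cost of avoiding it.

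**Learning-Rate Warm-Up.** Liu et al. (2025) separate warm-up from non-increasing schedules, and Alimisis et al. (2025) separate it from constant ones. Their mechanism is curvature that falls with the loss. Here the curvature along each update varies only by a constant factor, by (2), and the benefit of warm-up comes from data selection.

## B Dynamics of the Greedy Sampler

### B.1 Structural Lemmas

Fix a prompt, and ignore steps with $g_t=0$, which change nothing. Partition its responses into three sets:

- $U$, those not yet updated;
- $L$, those first updated as the loser $l$;
- $H$, those first updated as the winner $w$.

The sets $L\cup U$ and $H\cup U$ are always nonempty. Define

$$\underline e_t=\min_{L\cup U}e^t_y,\qquad \overline e_t=\max_{H\cup U}e^t_y,\qquad D_t=(\overline e_t-\underline e_t)_+,$$

and let $G_t$ be the maximum of $D_t$ over prompts. Call a step *internal* if both responses are in $L$ or both are in $H$. Call it *main* if $w\in H\cup U$ and $l\in L\cup U$.

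**Lemma B.1.** *For any step fractions in $(0,1/2]$, the following hold.*

*(i) Every step is internal or main. A main step has $e_w=\overline e_t$ and $e_l=\underline e_t$.*

*(ii) The best score in each prompt is at least $D_t$, so $g_t\ge G_t$. Moreover, $G_t$ is non-increasing.*

*(iii) Each prompt has a number $\tau$ that lies between $\underline e_t$ and $\overline e_t$ at all times. Hence $e^t_y\ge\tau-D_t$ on $L\cup U$, and $e^t_y\le\tau+D_t$ on $H\cup U$.*

*Proof.* We maintain two invariants.

- (I1) Rewards are weakly ordered across the sets: those in $L$ are lowest, then those in $U$, then those in $H$.
- (I2) $e_y\ge r_{y'}$ for all $y,y'\in L$, and $e_y\le r_{y'}$ for all $y,y'\in H$.

Both hold initially. By (I2), $\theta\le0$ on $L$ and $\theta\ge0$ on $H$, while $\theta=0$ on $U$.

Take $y\in H\cup U$ and $y'\in L\cup U$. If they are not both in $U$, then (I1) and (3) show that their score is $e_y-e_{y'}$. If both are in $U$, their score is $|e_y-e_{y'}|$. So the best score in the prompt is at least $D_t$.

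A step has $r_w>r_l$. By (I1), $w\in L$ forces $l\in L$, and $l\in H$ forces $w\in H$. Every step is therefore internal or main. For a main step,

$$\overline e_t-\underline e_t\le M\le e_w-e_l\le\overline e_t-\underline e_t,$$

which gives (i).

Next we check the invariants. An internal step replaces two residuals of one set by convex combinations of them, so it preserves (I1) and (I2). In a main step with $l\in U$, we have $r_l=e_l=\underline e_t$. Thus $r_l$ is the smallest reward in $U$ and is at most every residual in $L$. By (I1), it is also at least every reward in $L$. Moving $l$ into $L$ therefore preserves both invariants, and the case $w\in U$ is symmetric. Raising $e_l$ and lowering $e_w$ then preserves (I2).

Under both kinds of step, $\underline e_t$ cannot decrease and $\overline e_t$ cannot increase. This completes (ii). It also gives $\min\{\underline e_s,\overline e_s\}\le\max\{\underline e_t,\overline e_t\}$ for all $s$ and $t$. So $\tau=\sup_s\min\{\underline e_s,\overline e_s\}$ satisfies (iii). ∎

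Call a prompt *separated* if $e_y\le\mu$ on $L$ and $e_y\ge\mu$ on $H$. Every prompt is separated initially.

**Lemma B.2.** *In a separated prompt with non-constant residuals, the best score is $D_t=\max_ye_y-\min_ye_y$. A step there is main and pairs a largest residual with a smallest one. The prompt stays separated if $\alpha_tg_t\le\min\{e_w-\mu,\mu-e_l\}$, and in particular if $\alpha_t\le1/n$.*

*Proof.* A largest residual exceeds $\mu$, so it belongs to $H\cup U$. Likewise, a smallest one belongs to $L\cup U$. Hence $D_t$ is the range of the residuals. Lemma B.1(ii) and (3) now give the claims about the score and the step.

The stated condition keeps both updated residuals on their own sides of $\mu$. It holds when $\alpha_t\le1/n$, because the mean of $n$ numbers is at least $1/n$ of their range away from either extreme. ∎

In particular, $E_t\le NG_t^2$ whenever all prompts are separated.

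**Lemma B.3.** *If all step fractions are at most $\alpha\le1/2$, then*
$$E_t\le\frac{\alpha}{2(1-\alpha)}(E_0-E_t)+NG_t^2.$$

*Proof.* In each prompt, measure the overshoot past $\tau$ by

$$W_t=\sum_{y\in L}(e^t_y-\tau)_+^2+\sum_{y\in H}(\tau-e^t_y)_+^2.$$

Then $W_0=0$. By convexity, internal steps do not increase $W$.

Before a main step $s$, we have $e_l\le\tau\le e_w$, so neither response contributes to $W$. After it, $e_l\le e_w$ still holds, because $\alpha_s\le1/2$. At most one of the two has therefore passed $\tau$, and by at most $\alpha_sg_s$. By (1),

$$W_{s+1}-W_s\le\alpha_s^2g_s^2\le\frac\alpha{2(1-\alpha)}(E_s-E_{s+1}).$$

The mean minimizes the sum of squared deviations, so Lemma B.1(iii) gives

$$\sum_y(e^t_y-\mu)^2\le\sum_y(e^t_y-\tau)^2\le W_t+nD_t^2.$$

Each step affects only one prompt, so summing over prompts proves the lemma. ∎

### B.2 Proof of Theorem 3.1

By (1), $\sum_tg_t^2<\infty$. Hence $G_t\to0$ by Lemma B.1(ii).

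**(a)** If $\alpha\le1/n$, all prompts stay separated, so $E_t\le NG_t^2\to0$. If $\alpha>1/n$, give every prompt rewards $(1,0,\dots,0)$. The first step raises a lowest-reward residual to $\alpha>\mu$, and this error is permanent.

Now let $\alpha=1/2$. The first step sets the residuals of a highest-reward and a lowest-reward response to $\frac12(\max_yr_y+\min_yr_y)$. By §3.1, $E_t\to0$ requires this number to equal $\mu$. For $n\ge3$, that confines $r$ to finitely many hyperplanes.

**(b)** Let $t\to\infty$ in Lemma B.3 and rearrange.

**(c)** Fix a prompt. Let $F=\sum_ye_y^2$, and let $Z$ be the same sum over its zero-reward responses. Initially $F=1$ and $Z=0$.

The argument of §3.1 applies to any pair with $M\ge0$. So each step that changes this prompt adds $\alpha g_t>0$ to the nonnegative residual of a zero-reward response. It raises $Z$ by at least $\alpha^2g_t^2$ and lowers $F$ by $2\alpha(1-\alpha)g_t^2$. Hence

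$$F\ge Z\ge\frac\alpha{2(1-\alpha)}(1-F),\qquad\text{so}\qquad F\ge\frac\alpha{2-\alpha}.$$

The prompt contributes $F-1/n$ to $E_t$ and at most $1$ to $E_0$. ∎

## C Convergence Rates with Different Schedules

For $a_t\le1/4$, equations (1) and (2) and Lemma B.1(ii) give

$$E_{t+1}\le E_t-a_tG_t^2. \tag{4}$$

### C.1 Two Kinds of Prompts

**Balanced prompts.** A *couple of width $d$* is a pair of responses with residuals $\frac12\pm\frac d2$. It contributes $d^2/2$ to $E_t$. A prompt is *balanced* if its initial residuals form couples, with any remaining responses at $1/2$.

By Lemma B.2 and induction, a balanced prompt stays separated and symmetric about $1/2$. Its best score is its largest width. A step there multiplies one largest width by $1-2\alpha_t$, after re-pairing couples of equal width if necessary.

Suppose that $J$ couples have widths at least $d$, and then receive step fractions that are each at most $1/4$ and sum to at most $A$. Since $1-2\alpha\ge\exp(-3\alpha)$ on $[0,1/4]$,

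$$\text{the geometric mean of their widths is at least }d\exp(-3A/J). \tag{5}$$

The same lower bound then holds for the root mean square and for the maximum.

**Sparse prompts.** A *$(k,h)$-sparse* prompt has $k$ responses of reward $h>0$ and $n-k$ responses of reward zero. Its mean is $ph$, where $p=k/n$.

Residual moves only from the first group to the second. By (3), a pair with one response from each group therefore has score exactly $e_w-e_l$. No score in the prompt exceeds $h$.

**Lemma C.1.** *Suppose that $q$ prompts are $(k,h)$-sparse, and that $4p\le b\le1$. If $E_T<qbkh^2/32$, then there is a step $s<T$ such that:*

- *$\alpha_s\le b$;*
- *step $s$ has score at most $h$;*
- *steps $0,\dots,s$ all have scores above $h/2$.*

*Proof.* Let $t^*$ be the first time at which no score exceeds $h/2$, or $T$ if that comes earlier. Suppose that no such step $s$ exists. Then every step before $t^*$ in a sparse prompt moves more than $bh/2\ge2ph$.

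Fix a sparse prompt, and let $V$ be the total residual of its zero-reward responses at time $t^*$.

Suppose $V\ge kh/4$. Each nonzero residual $v$ among these responses exceeds $bh/2$, so

$$(v-ph)_+^2\ge v^2/4\ge vbh/8.$$

These errors are permanent, and they sum to at least $bkh^2/32$.

Suppose instead that $V<kh/4$. The $k$ good responses then have mean residual above $3h/4$, and the others have mean residual below $h/4$. Some score exceeds $h/2$, so $t^*=T$. Since $p\le1/4$, the good responses contribute at least $k(3h/4-ph)^2\ge kh^2/4$ to $E_T$.

In both cases the prompt contributes at least $bkh^2/32$ to $E_T$. Summing over the $q$ prompts contradicts the hypothesis. ∎

**Choice of sparsity.** For $0<\delta\le1/400$ and $n\ge48$, put $k=\lceil8n\delta\rceil$ and $p=k/n$. Then

$$8\delta\le p\le\frac1{24},\qquad \frac1p\ln\frac p{2\delta}\ge\frac{\Psi(\delta)}{16}. \tag{6}$$

The upper bound on $p$ follows from $p\le8\delta+1/n$. For the last inequality, let $z=1/(n\delta)$. If $z\ge8$, then $p=1/n$ and $\ln(z/2)\ge\frac12\ln(1+z)$. If $z<8$, then $p\le16\delta$, the logarithm in (6) is at least $1$, and $\Psi(\delta)\le1/\delta$.

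### C.2 Proof of Theorem 4.1

**(a)** If $a=1/n$, then $E_t\le NG_t^2$ by Lemma B.2. If $a=\varepsilon^2/2$, then $E_t\le\varepsilon^2E_0/2+NG_t^2$ by Lemma B.3. In both cases, $NG_t^2\ge E_t/2$ as long as $E_t>\varepsilon^2E_0$. Then (4) gives $E_{t+1}\le(1-\frac a{2N})E_t$, and the bound follows.

**(b)** Make one prompt $(1,1)$-sparse. Make the others balanced, with

$$J=(m-1)\lfloor n/2\rfloor\ge\max\{24,N/5\}$$

couples in total, each of width $d=\sqrt{2/J}<1/2$. The couples contribute $1$ to $E_0$, so $E_0<2$.

Suppose that $T=T(\varepsilon)$ is finite, and put $b=\max\{4/n,65\varepsilon^2\}\le1/12$. Since $E_T\le2\varepsilon^2<b/32$, Lemma C.1 provides a step $s$. No couple has been updated by then, because all scores so far exceed $d$.

The schedule is non-increasing, so by (2) every later step has $\alpha_t\le a_s\le4b/3<1/4$. By (5),

$$2\varepsilon^2\ge E_T\ge\exp(-8bT/J).$$

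Hence $T\ge\frac J{8b}\ln\frac1\varepsilon$, as required. ∎

### C.3 Proof of Theorem 4.2

Write $S_t=\sum_{s<t}a_s$.

**Lemma C.2.** *Let $a_t\le1/4$ be non-decreasing, with $S_T\ge2N\ln\frac1\varepsilon$. Suppose that every $t<T$ satisfies*

$$a_t\le\frac1n\qquad\text{or}\qquad a_t^2\le\varepsilon^2\Big(\exp\frac{S_{t+1}}{2N}-1\Big). \tag{7}$$

*Then $E_T\le\varepsilon^2E_0$.*

*Proof.* Suppose not, and put $\rho=\varepsilon\sqrt{E_0/N}$. Then $E_t>N\rho^2$ for all $t\le T$. We prove two claims by induction on $t<T$:

1. $E_t\le NG_t^2$.
2. $a_t\le1/n$ or $a_tG_t\le\rho$.

Assume both claims at earlier times, and fix a prompt. The steps with $a_s\le1/n$ form an initial segment. By Lemma B.2, each of them leaves the loser's residual at most $\mu$.

Every later main step $s<t$ starts with $e_l\le\tau$ and has $g_s\le G_s$. By claim 2, it leaves the loser's residual at most $\tau+\rho$. Internal steps do not raise the largest residual in $L$. Hence, at time $t$,

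$$e_y\le\max\{\mu,\tau+\rho\}\ \text{ on }L,\qquad e_y\le\tau+G_t\ \text{ on }H\cup U.$$

If the residuals are not constant, their maximum exceeds $\mu$, so it is at most $\tau+\max\{\rho,G_t\}$. Symmetrically, their minimum is at least $\tau-\max\{\rho,G_t\}$. Therefore $E_t\le N\max\{\rho,G_t\}^2$. Since $E_t>N\rho^2$, claim 1 follows.

For every $s\le t$ we now have $G_s^2\ge E_s/N$ and $G_s\ge G_t$. Averaging the two resulting bounds on $G_s^2$ in (4) gives

$$E_{s+1}+NG_t^2\le\Big(1-\frac{a_s}{2N}\Big)\big(E_s+NG_t^2\big).$$

Iterating over $s=0,\dots,t$ and using $E_{t+1}\ge0$ yields

$$NG_t^2\Big(\exp\frac{S_{t+1}}{2N}-1\Big)\le E_0.$$

Together with (7), this proves claim 2.

Finally, claim 1 and (4) give $E_T\le\exp(-S_T/N)E_0\le\varepsilon^2E_0$, a contradiction. ∎

**Proof of (a).** If $t_1\ge t_0$, then

$$\frac\pi2-\phi_{t_1}\ge\arctan\sqrt\varepsilon-\frac\varepsilon{4N}\ge\frac{\sqrt\varepsilon}2,$$

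so $a_{t_1}\le2\sqrt\varepsilon$. Also $\varepsilon\tan\phi_{t_0-1}=1/n$. In all cases the schedule is thus non-decreasing and bounded by $1/4$.

For $t_0-1\le t\le t_1$, comparing a right Riemann sum with its integral gives

$$S_{t+1}\ge2N\ln(1+z^2)+4N\int_{\arctan z}^{\phi_t}\tan\phi\,d\phi=2N\ln(1+\tan^2\phi_t).$$

So (7) holds for all $t\le t_1$, and $S_{t_1+1}\ge2N\ln\frac1\varepsilon$. By Lemma C.2,

$$T(\varepsilon)\le t_1+1\le t_0+4Nn\,z\arctan(1/z)\le1+16Nn\ln(1+z).$$

The last step uses $\ln(1+z^2)\le2\ln(1+z)$ and $z\arctan(1/z)\le\min\{\pi z/2,1\}\le3\ln(1+z)$.

**Proof of (b).** Choose $k$ and $p$ as in (6) with $\delta=\varepsilon$. Put $h=\sqrt{2\varepsilon/p}\le1/2$, so that $ph=2\varepsilon/h\ge4\varepsilon$. The reward consists of:

- $q=\lceil m/2\rceil$ prompts that are $(k,h)$-sparse;
- $\lfloor m/2\rfloor$ balanced prompts, each with $\lfloor n/4\rfloor$ *wide* couples of width $1$ and $\lfloor n/4\rfloor$ *narrow* couples of width $h/2$.

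There are $J=\lfloor m/2\rfloor\lfloor n/4\rfloor\ge N/16$ couples of each kind.

Suppose that $T=T(\varepsilon)$ is finite. With $b=4p$,

$$\frac{qbkh^2}{32}\ge\frac{Np^2h^2}{16}\ge N\varepsilon^2>E_T.$$

Lemma C.1 provides a step $s$, and (2) gives $a_s\le6p\le1/4$. At time $s$ the best score is at most $h$, so every wide couple has width at most $h$. All scores so far exceed $h/2$, so no narrow couple has been updated.

By unimodality, one of two cases holds.

*Case 1: $a_t\le a_s$ for all $t\le s$.* Applying (5) to the wide couples gives $\exp(-18ps/J)\le h$.

*Case 2: $a_t\le a_s$ for all $t\ge s$.* Applying (5) to the narrow couples gives

$$\frac{Jh^2}8\exp(-36pT/J)\le E_T\le\frac{N\varepsilon^2}4\le4J\varepsilon^2.$$

Hence $\exp(-18pT/J)\le6\varepsilon/h=3ph\le h$.

In both cases,

$$T\ge\frac J{18p}\ln\frac1h=\frac J{36p}\ln\frac p{2\varepsilon},$$

and (6) completes the proof. ∎

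### C.4 Proof of Theorem 4.3

We use balanced prompts to keep the sampler busy until the schedule first takes a run of large steps. We then arrange for sparse prompts to receive exactly those steps.

Choose $k$ and $p$ as in (6) with $\delta=\varepsilon^{2/3}$, and put

$$h_0=\Big(\frac\delta p\Big)^{3/4},\qquad K=k\Big\lceil\frac m2\Big\rceil,\qquad J=\Big\lfloor\frac m2\Big\rfloor\Big\lfloor\frac n2\Big\rfloor,\qquad B=\frac J{18p}\ln\frac1{2h_0}.$$

Then $h_0\le1/4$, $p^3h_0^4=\varepsilon^2$, $Np/2\le K\le Np$ and $J\ge N/7$. In particular, $B/K\ge\ln2/(126p^2)>1$.

Let $T_0$ be the largest multiple of $K$ not exceeding $B$, so $T_0\ge B/2$. Since $\ln\frac1{2h_0}\ge\frac38\ln\frac p\delta$, equation (6) gives $T_0\ge cN\Psi(\delta)$. It suffices to find a reward with $T(\varepsilon)>T_0$.

Split the first $T_0$ steps into consecutive windows of length $K$, and put $v_t=(\frac34a_t-p)_+$. Call a window *heavy* if the average of $v_t^2$ over it exceeds $p^2h_0^2/2$. Let $s$ be the start of the first heavy window, or $s=T_0$ if there is none.

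**A preliminary reward.** Give $\lceil m/2\rceil$ prompts reward zero. Make the others balanced, with $J$ couples in total, of widths $d_i\in(1/2,1)$.

We may choose the $d_i$ so that no two couples ever share a positive width. To see this, fix a finite set of steps. The width of a couple that receives exactly those steps is a real-analytic function of $d_i\in\mathbb R$ that vanishes at zero, under either way of applying the schedule. Such a function takes each positive value at most countably often. There are countably many finite sets of steps, so by Fubini's theorem almost every choice of the $d_i$ works.

With this choice, the largest width $\ell_t$ decreases strictly while it is positive.

No window before $s$ is heavy. By Cauchy–Schwarz, $\sum_{t<s}v_t\le ps$, so $\sum_{t<s}a_t\le3pB$. A step with $a_t>1/4$ has $v_t>1/8$, so at most $32p^2h_0^2B\le J/2$ such steps occur before $s$. At least $J/2$ couples receive none of them. By (5), the geometric mean of their widths at time $s$ is at least

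$$\tfrac12\exp(-18pB/J)=h_0.$$

**Case 1: no window is heavy.** Since $h_0^2\ge\varepsilon$,

$$E_{T_0}\ge\frac{Jh_0^2}4\ge\frac{N\varepsilon}{28}>\varepsilon^2E_0.$$

So the preliminary reward has $T(\varepsilon)>T_0$.

**Case 2: a heavy window starts at $s$.** We have $\ell_s\ge h_0$. Choose $h\in(\ell_s,\ell_{s-1})$, where $\ell_{-1}=1$. Replace the zero-reward prompts by $(k,h)$-sparse prompts.

The first $s$ steps are unchanged, because their scores exceed $h$. During the next $K$ steps the best score is $h$. It is attained only by an untouched good response and an untouched zero-reward response of a sparse prompt. Since $k\le n-k$, such a pair exists until all $K$ good responses have been used.

Each step $t$ of the window therefore raises a different zero-reward residual to $\alpha_th$, while its prompt has mean $ph$. These overshoots are permanent. By (2),

$$\lim_{t\to\infty}E_t\ \ge\ h_0^2\sum_{t=s}^{s+K-1}v_t^2\ >\ \frac{Kp^2h_0^4}2\ \ge\ \frac{N\varepsilon^2}4\ \ge\ \varepsilon^2E_0.$$

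Since $E_t$ is non-increasing, $T(\varepsilon)=\infty$. ∎
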